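\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{{\sf K}}\newcommand{\N}{{\sf N}}\newcommand{\Nr}{{\sf N_r}}
\newcommand{\M}{{\sf M}}\newcommand{\Ss}{{\sf S}}\newcommand{\Ls}{{\sf L}}
\newcommand{\R}{{\sf R}}\newcommand{\Rl}{{\sf R}^*_{\rm lin}}\newcommand{\Fq}{\mathbb F_q}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
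\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}\newcommand{\fB}{\mathfrak B}

\begin{document}

\title{The Optimal Communication Cost of Secure Gradient Coding with Uncoded Groupwise Keys Is Undecidable for a Given Data Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies secure gradient coding with uncoded groupwise keys for a given data assignment. A user must recover the sum of $\K$ gradients from any $\Nr$ of $\N$ servers and learn nothing else. The only randomness consists of independent keys, each known to $\Ss$ servers. Without security, the optimal communication cost is a simple function of the minimum data replication. We prove that with groupwise keys, for every fixed $\Ss\ge2$ and every fixed finite field, no algorithm can decide from the assignment and $\Nr$ whether the optimal cost equals a given rational number. The optimum is taken over all block lengths and key sizes, and the result holds both for general and for linear schemes. The proof encodes approximate matroid representation in the data assignment. The resulting instances have far more than $\Ss$ stragglers, a range previously regarded as infeasible. We show that this range is feasible and that, whenever no server stores all the datasets, a closed-form cost is within a factor of $2\Ss-1$ of the optimum for the given assignment.
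\end{abstract}

\section{Introduction}

In distributed training, a user splits the data among several servers and repeatedly collects the sum of the partial gradients. Gradient coding~\cite{tandon} replicates the datasets so that this sum can be recovered when some servers straggle. Ye and Abbe~\cite{ye} showed that additional replication shortens the messages. Jahani-Nezhad and Maddah-Ali~\cite{jahani} then solved the problem for linear codes and every data assignment. If $\Nr$ of the $\N$ servers respond and the least replicated dataset is stored $\M$ times, the optimal communication cost is $1/(\Nr-\N+\M)$. No other feature of the assignment matters.

Secure gradient coding~\cite{wansecure} also requires that the user learn nothing except the sum. If a trusted dealer distributes correlated keys, this requirement costs no extra communication, and the remaining question is the key size~\cite{wansecure,zhou}. Uncoded groupwise keys remove the dealer: each group of $\Ss$ servers agrees on its own independent key. Optimal rates under such keys are known for several secure aggregation problems without data replication~\cite{wangroup,zhaosun,ring}.

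You, Wan, Zhang, Huang, Qiu and Caire~\cite{you} brought these keys to gradient coding with a prescribed heterogeneous assignment. They worked under the condition $\Ss\ge\N-\Nr+2$, which they gave as necessary for feasibility. In this range their scheme meets the non-secure cost if $\Ss>\M$, and is within a factor of $2$ of it otherwise. The condition excludes pairwise keys as soon as one server may straggle. Two questions remain. Can small key groups tolerate many stragglers? Is there an exact formula, as in~\cite{jahani}, for the optimal cost of every assignment?

\subsection{Main Contributions}
The first question has a positive answer and the second a negative one.
\begin{itemize}
\item For every fixed $\Ss\ge2$ and every fixed finite field, it is undecidable whether the optimal cost for a given assignment and a given $\Nr$ equals a given rational number (Theorem~\ref{th:und}).
\item Every loopless matroid can be turned into a data assignment with an explicit lower bound on the cost. If the matroid has approximate linear representations, the bound is tight. If the bound is tight, even for nonlinear schemes, the matroid has approximate entropic representations (Theorem~\ref{th:red}).
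\item The condition $\Ss\ge\N-\Nr+2$ is not needed for feasibility. If no server stores all the datasets, one scheme is within a factor of $2\Ss-1$ of the optimum for each assignment (Theorem~\ref{th:order}). For pairwise keys the factor is $3$.
\end{itemize}
In the undecidable instances most servers may straggle. We claim no hardness for the range treated in~\cite{you}, or for the worst-case cost over all assignments with a given $\M$.

Entropy functions were encoded in network coding problems by Chan and Grant~\cite{chan}, and Li~\cite{li} proved that network coding solvability is undecidable. K\"uhne and Yashfe~\cite{ky} proved undecidability for approximate linear representations of matroids, and Yashfe~\cite{yashfe} for approximate entropic ones. The group-theoretic step of our proof (Appendix~\ref{app:und}) adapts their arguments. The new step is the reduction to gradient coding. Here there is no topology to design: all $\Ss$-sets have keys of unlimited size, all $\Nr$-sets must decode, and all servers have the same rate limit. The whole matroid must be expressed through which server stores which dataset.

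\textit{Paper Organization.} Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two directions of the reduction, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\textit{Notation.} We write $[n]=\{1,\dots,n\}$ and $X_\cN=(X_a:a\in\cN)$. The sets $\cN+a$ and $\cN-a$ are obtained by adding and removing one element. For a function of pairs, $x(a,\cN)=\sum_{b\in\cN}x(a,b)$. The indicator of a condition is $\mathbf 1[\cdot]$. Entropies are in base $q$.

\section{System Model}\label{sec:model}

Fix a finite field $\Fq$ and a group size $\Ss\ge2$. An \emph{instance} consists of $\N\ge\Ss$ servers, a number $\Nr\le\N$, and a data assignment.

\textit{Data Assignment:} Dataset $k\in[\K]$ is stored by the servers in $\cD_k\subseteq[\N]$. We put $\M=\min_k|\cD_k|$ and assume $\M\ge\N-\Nr+1$, without which decoding is impossible. The gradients $g=(g_1,\dots,g_\K)$ are independent and uniform on $\Fq^\Ls$, and $\sigma=\sum_kg_k$.

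\textit{Encoding:} Every $\Ss$-set $\cV\subseteq[\N]$ shares a key $Q_\cV$ with an arbitrary finite alphabet. The keys are mutually independent and independent of $g$. Server $a$ sends a vector $X_a$ over $\Fq$ of fixed length $|X_a|$, which is a function of $(g_k:a\in\cD_k)$ and $(Q_\cV:a\in\cV)$.

\textit{Decoding and Security:} We require
\begin{equation}
H(\sigma\mid X_\cU)=0\ \text{ whenever }|\cU|=\Nr,\qquad I(X_{[\N]};g\mid\sigma)=0 .
\end{equation}

The cost of a scheme is $\R=\max_a|X_a|/\Ls$. The optimal cost $\R^*$ of the instance is the infimum of $\R$ over all $\Ls$ and all schemes. The infimum over schemes with uniform keys over $\Fq$ and $\Fq$-linear encoders is $\Rl$.

We call $\cT_k=[\N]\setminus\cD_k$ a \emph{blind set}. An assignment is specified by listing its blind sets. Let $\gamma(\cN)=I(\sigma;X_\cN)/\Ls$. The sum $\sigma$ is independent of the keys and any $\K-1$ gradients taken together. Hence
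\begin{equation}\label{eq:gamma}
\gamma(\cN)=0\ \text{ if $\cN$ lies in a blind set},\qquad \gamma(\cN)=1\ \text{ if }|\cN|\ge\Nr .
\end{equation}

A \emph{polymatroid} is a monotone submodular function $f$ on the subsets of a finite set, with $f(\emptyset)=0$. We call $f(\cA)$ the rank of $\cA$ and write $f(\cA\mid\cC)=f(\cA\cup\cC)-f(\cC)$. It is \emph{almost entropic} if it is a limit of positive multiples of joint entropy functions. It is \emph{almost linear} if it is a limit of positive multiples of functions $\cA\mapsto\dim\sum_{j\in\cA}V_j$, where the $V_j$ are subspaces over $\Fq$. We use the following known facts.

\begin{lemma}[\cite{mc,mmrv}]\label{lm:known}
Let $f$ be an almost entropic polymatroid on $\cE$.
\begin{enumerate}
\item For $\cC\subseteq\cE$, the contraction $f(\cdot\mid\cC)$ is almost entropic.
\item The tight part $\cA\mapsto f(\cA)-\sum_{j\in\cA}f(j\mid\cE-j)$ is almost entropic.
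\item (Ahlswede--K\"orner lemma.) For $\cX,\cY\subseteq\cE$, $f$ has an almost entropic extension by an element $\delta$ with $f(\delta\mid\cX)=0$ and $f(\cX'\mid\delta)=f(\cX'\mid\cY)$ for all $\cX'\subseteq\cX$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{theorem}[Undecidability]\label{th:und}
Fix $\Ss\ge2$ and a prime power $q$. No algorithm decides, given an instance and a rational number $\R_0$, whether $\R^*=\R_0$. This remains true under the promise that $\M=\N-\Nr+1$ and $\R^*\ge\R_0$. The same holds for $\Rl$.
\end{theorem}

Thus no computable rational-valued formula, and no linear program computed from the instance, gives $\R^*$ for all instances. Theorem~\ref{th:und} and the following consequence are proved in Appendix~\ref{app:und}.

\begin{corollary}\label{cor}
For every $\Ss\ge2$ and $q$, there is an instance whose optimal cost is attained by no scheme of finite block length. There is also an instance for which the best lower bound implied by Shannon-type inequalities on the gradients, keys and messages is smaller than $\R^*$.
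\end{corollary}

Theorem~\ref{th:und} rests on a reduction from partially specified matroids. A \emph{pattern} $(\cE,u,\fB)$ consists of
\begin{itemize}
\item a nonempty finite set $\cE$;
\item integers $u(\cA)$ with $u(\emptyset)=0$ and $1\le u(\cA)\le\min\{|\cA|,r\}$ for nonempty $\cA\subseteq\cE$, where $r=u(\cE)$;
\item a family $\fB$ of $r$-subsets of $\cE$ such that, for any $j,j'\in\cE$, some $\cB\in\fB$ contains neither.
\end{itemize}
A polymatroid $f$ on $\cE$ \emph{fits} the pattern if $f(\cA)\le u(\cA)$ for all $\cA$ and $f(\cB)=r$ for all $\cB\in\fB$.

\begin{theorem}[Reduction]\label{th:red}
From $\Ss\ge2$ and a pattern one can compute an instance with $\M=\N-\Nr+1$ and a rational number $\R_0$ such that, for every $q$, we have $\R_0\le\R^*\le\Rl$ and:
\begin{enumerate}
\item $\Rl=\R_0$ if and only if an almost linear polymatroid fits the pattern;
\item if $\R^*=\R_0$, then an almost entropic polymatroid fits the pattern.
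\end{enumerate}
\end{theorem}

To apply this to a loopless matroid, add two parallel copies of each element, let $u$ be the rank function, and let $\fB$ be the family of bases. Then $u$ is the only polymatroid that fits. The added copies do not change whether it is almost linear or almost entropic.

The cost can nevertheless be determined up to a factor that depends only on $\Ss$. The proof is in Appendix~\ref{app:order}.

\begin{theorem}[Order Optimality]\label{th:order}
Let $\Ss\ge2$. For every instance in which no server stores all the datasets,
\begin{equation}
\frac{\R_{\rm u}}{2\Ss-1}\le\R^*\le\Rl\le\R_{\rm u},\qquad \R_{\rm u}=\frac{\N+\M-1}{\Nr(\Nr-\N+\M)} .
\end{equation}
\end{theorem}

The instances constructed for Theorem~\ref{th:red} satisfy this hypothesis.

\section{Proof of Theorem~\ref{th:red}: Data Assignment and Achievable Scheme}\label{sec:ach}

\subsection{Example: $(\K,\N,\Nr,\M,\Ss)=(3,3,2,2,2)$}

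Let server $a$ store both datasets other than dataset $a$. For each pair $a<b$, server $a$ sends $(\sigma-g_a)+Q_{ab}$ and server $b$ sends $g_a-Q_{ab}$, where $Q_{ab}$ is uniform on $\Fq^\Ls$. Given $g$, the three pairs of vectors are independent, and each is uniform subject to having sum $\sigma$. The scheme is therefore secure and decodable, with cost $2$. Here $\Ss<\N-\Nr+2$. The user discards the coordinates that contain a key it cannot cancel.

The cost $2$ is optimal. Server $1$ must complete each of the blind sets $\{2\}$ and $\{3\}$ to a decoding set. By Lemma~\ref{lm:budget} below, each task uses a separate unit of its rate.

The reduction uses this effect on a large scale. For each nonempty $\cA\subseteq\cE$ we create an $\Nr$-set $\cU_\cA$ whose complement is partitioned into blind sets of size $\Nr-1$. Completing these sets uses almost all the rate of each member of $\cU_\cA$. With what remains, $\cU_\cA$ can decode only if the servers representing $\cA$ contribute $|\cA|-u(\cA)$ dependencies.

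\subsection{Data assignment}\label{sec:assign}

Let $n=|\cE|$; the condition on $\fB$ gives $n\ge r+2$. Put
\begin{equation}
p=2^n-1,\qquad \kappa=3n+p^2,\qquad h=\kappa+r,\qquad \rho=1/\kappa,\qquad \eta=1/h .
\end{equation}
From now on the index $\cA$ runs over the $p$ nonempty subsets of $\cE$.

\textit{Active servers.} The set $\cW$ of active servers is the disjoint union of $\cE$, a set $\cO=\{o_1,\dots,o_{r-1}\}$, and, for each $\cA$, a set $\cP_\cA$ of $\kappa-|\cA|+u(\cA)$ \emph{pads}. Define
\begin{equation}
\cJ_\cA=\cA\cup\{o_1,\dots,o_{r-u(\cA)}\}\cup\cP_\cA,\qquad m=|\cW|-h,\qquad \Lambda=(\Ss-1)(m+1).
\end{equation}
Then $|\cJ_\cA|=h$. Since $\cW\setminus\cJ_\cA$ contains a whole set of pads, $m>\kappa-n>p^2$.

\textit{Passive servers.} Let $\tau$ be a large integer, fixed below, and put $t=m^{p-1}\tau+1$. The passive servers form the following disjoint groups.
\begin{itemize}
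\item There is one \emph{cell} of $\tau$ servers for each tuple $c\in\prod_\cA(\cW\setminus\cJ_\cA)$. For $v\in\cW\setminus\cJ_\cA$, let $\cF_{\cA,v}$ be the union of the cells with $c(\cA)=v$. It has $t-1$ servers.
\item There are $\Lambda$ \emph{plain blocks} $\cG_1,\dots,\cG_\Lambda$ of $t$ servers each.
\item There is a set $\cZ$ of $t+1-h$ servers.
\end{itemize}

\textit{Datasets.} There is one dataset for each of the blind sets
\begin{equation}\label{eq:blind}
\cT_{\cA,v}=\cF_{\cA,v}+v,\qquad \cG_i\quad(i\in[\Lambda]),\qquad \cZ\cup\cO\cup\cB\quad(\cB\in\fB).
\end{equation}
The first two kinds have size $t$, and we call them \emph{large}. The third kind has size $t-\kappa+r<t$. Every server lies in some blind set. We set
\begin{equation}
\Nr=t+1,\qquad \R_0=\frac{m+\Lambda+\rho}{\Ss-1}.
\end{equation}
Thus $\M=\N-t=\N-\Nr+1$. The set $\cU_\cA=\cZ\cup\cJ_\cA$ has $\Nr$ servers. Its complement is partitioned by the $m$ sets $\cT_{\cA,v}$ and the $\Lambda$ plain blocks.

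\subsection{General scheme}

As in~\cite{you}, we choose the key coefficients first and then solve for the gradient coefficients. A \emph{mask system} consists of independent uniform key symbols over a finite extension of $\Fq$, each used by at most $\Ss$ servers, and a vector $Y_a$ of linear combinations of its symbols for each server $a$. The \emph{load} of $a$ is the length of $Y_a$.

A \emph{relation} is a tuple $\mathbf y=(\mathbf y_a)$ such that $\sum_a\mathbf y_a^{\sf T}Y_a=0$ identically. Let $\cR(\cN)$ be the space of relations with $\mathbf y_a=0$ outside $\cN$, and let $\cR_0=\sum_k\cR(\cT_k)$. The \emph{yield} of a set $\cU$ is $\dim(\cR(\cU)+\cR_0)-\dim\cR_0$. Loads and yields add when mask systems with independent keys are concatenated.

\begin{lemma}\label{lm:mask}
If all loads are at most $\lambda$ and all $\Nr$-sets have yield at least an integer $d\ge1$, then $\Rl\le\lambda/d$.
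\end{lemma}
\begin{IEEEproof}
Over a sufficiently large extension field $\mathbb F$, a generic linear map $\varphi:\cR([\N])\to\mathbb F^d$ vanishing on $\cR_0$ maps $\cR(\cU)$ onto $\mathbb F^d$ for every $\Nr$-set $\cU$. The kernel of the projection $\mathbf y\mapsto(\mathbf y_a)_{a\in\cD_k}$ is $\cR(\cT_k)$. Hence there are matrices $\mathbf C_{a,k}$ with $\varphi(\mathbf y)=\sum_{a\in\cD_k}\mathbf C_{a,k}^{\sf T}\mathbf y_a$. View $g_k$ as an element of $\mathbb F^d$ and let
\[
X_a=Y_a+\sum_{k:\,a\in\cD_k}\mathbf C_{a,k}\,g_k .
\]
Every relation gives $\sum_a\mathbf y_a^{\sf T}X_a=\varphi(\mathbf y)^{\sf T}\sigma$, so every $\Nr$-set decodes. The vector $Y_{[\N]}$ is uniform on the annihilator of $\cR([\N])$. Given $g$, the vector $X_{[\N]}$ is therefore uniform on the solution set of these equations. This set depends only on $\sigma$, which proves security.
\end{IEEEproof}

Suppose that an almost linear polymatroid $f$ fits the pattern. Call a set of servers \emph{separated} if no blind set contains two of its members. Let $\cL$ denote a set of $\Ss-2$ servers from distinct plain blocks; it is empty for pairwise keys. We use two kinds of mask system.

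\textit{Repetition component.} The members of a separated $\Ss$-set $\cV$ all send one common key symbol. Each has load $1$, and $\cU$ has yield $\max\{|\cU\cap\cV|-1,0\}$.

\textit{Parity component.} Fix $\epsilon>0$. Since $f(j)\le1$ for all $j$, there are an integer $\ell$ and matrices $\mathbf V_j$ $(j\in\cE)$ over $\Fq$, with $\ell$ rows each, such that the rows of $(\mathbf V_j)_{j\in\cA}$ have rank within $\epsilon\ell$ of $\ell f(\cA)$ for all $\cA$. Let $\cK(\cA)$ be the space of tuples $(\mathbf y_j)_{j\in\cE}$ supported on $\cA$ with $\sum_j\mathbf y_j^{\sf T}\mathbf V_j=0$. Then
\[
\dim\cK(\cA)\ge\ell(|\cA|-u(\cA)-\epsilon),\qquad \dim\cK(\cB)\le\epsilon\ell\quad(\cB\in\fB).
\]
Choose $z\in\cZ$ and a set $\cL$. For each $j\in\cE$, the $\Ss$ servers in $\{j,z\}\cup\cL$ share $Q_j\in\Fq^\ell$. Server $j$ sends $Q_j$, and each member of $\cL$ sends all the $Q_j$. Server $z$ sends $\sum_j\mathbf y_j^{\sf T}Q_j$ for each $\mathbf y$ in a basis of $\cK(\cE)$.

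A large blind set contains at most one participant and supports no relation. The relations on $\cA+z$ form a copy of $\cK(\cA)$, so $\dim\cR_0\le|\fB|\epsilon\ell$. Each pair in $\cE\times\cL$ gives $\ell$ further relations, and these are independent of each other and of those on $\cE+z$. After division by $\ell$, the loads are thus $1$ on $\cE$ and at most $n$ on $\cL+z$. The yield of $\cU$, divided by $\ell$, is at least
\begin{equation}\label{eq:nominal}
|\cU\cap\cE|\,|\cU\cap\cL|+\mathbf 1[z\in\cU]\bigl(|\cU\cap\cE|-u(\cU\cap\cE)\bigr)
\end{equation}
minus $(|\fB|+1)\epsilon$. We call $1$, $n$ and~\eqref{eq:nominal} the \emph{nominal} loads and yield. For a repetition, the nominal values are the actual ones.

We now combine components with rational weights. To \emph{link} a separated pair $a,b$ outside the plain blocks with a given weight means to spread that weight uniformly over the repetitions on the sets $\{a,b\}\cup\cL$.

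\textit{Step 1.} Call two active servers \emph{adjacent}, written $a\sim b$, if they are distinct and no $\cJ_\cA$ contains both. Since $\cJ_\cE\supseteq\cE$ and $\cJ_{\{j\}}\supseteq\cO+j$, an adjacent pair includes a pad and is therefore separated. Link each adjacent pair with weight $\eta$.

\textit{Step 2.} Link each pad to each $z\in\cZ$ with weight $\rho/|\cZ|$. Use parity components with total weight $\rho$, spread uniformly over $z$ and $\cL$.

\textit{Step 3.} For each active $a$, let $\deg a$ be its number of neighbors. Choose a rational measure $\nu_a$ on the cells, of total mass $m-\eta\deg a$, such that
\begin{equation}\label{eq:nu}
\nu_a(\cF_{\cA,v})\ge1-\eta\,\mathbf 1[a\sim v]\quad(v\ne a),\qquad \nu_a(\cF_{\cA,a})=0\quad(a\notin\cJ_\cA).
\end{equation}
To see that it exists, fix $\cA$. If $a\in\cJ_\cA$, all neighbors of $a$ lie outside $\cJ_\cA$, and the lower bounds sum to $m-\eta\deg a$. If $a\notin\cJ_\cA$, they sum to at most $m-1-\eta(\deg a-h)=m-\eta\deg a$. So each coordinate has a suitable marginal, and we take the product measure with these marginals. Link $a$ to each server of cell $c$ with weight $\nu_a(c)/\tau$. By~\eqref{eq:nu}, only separated pairs receive positive weight.

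\textit{Step 4.} An active server $a$ now has load $\lambda_a\in\{m,m+\rho\}$. Use repetitions on $a$ together with $\Ss-1$ servers from distinct plain blocks, uniformly, with total weight $(\Lambda-(\Ss-2)\lambda_a)/(\Ss-1)>0$.

\textit{Step 5.} A \emph{column} consists of one server of $\cZ$, one server of each plain block, and $m$ servers whose cells differ pairwise in every coordinate. It is separated. Use the repetition on a uniform $\Ss$-subset of a uniform column, with total weight
\[
\frac{t(m+\Lambda+1)(m+\Lambda)}{\Ss(\Ss-1)}.
\]

\textbf{Communication cost.} An active server has total load $(\lambda_a+\Lambda)/(\Ss-1)\le\R_0$. Let $\tau\to\infty$ with the pattern and $\Ss$ fixed. A passive server lies in a uniform column with probability between $1/t$ and $1/(t+1-h)$. Its load is $(m+\Lambda)/(\Ss-1)+O(1/t)$ from Step~5 and $O(1/t)$ from the other steps. This is below $\R_0$ for large $\tau$.

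\textbf{Decodability.} Let $d(\cU)$ be the weighted sum of the nominal yields. The following lemma is proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lm:yield}
For all sufficiently large $\tau$, every $\Nr$-set $\cU$ has $d(\cU)\ge1$.
\end{lemma}

The nominal values are rational numbers computable from the pattern, $\Ss$ and $\tau$. They do not depend on $f$ or $q$, and Lemma~\ref{lm:yield} does not assume that $f$ exists. We fix $\tau$ as the least value for which all total nominal loads are at most $\R_0$ and all $\Nr$-sets have $d(\cU)\ge1$. Hence the instance is computable for every pattern.

When $f$ exists, clear denominators and concatenate independent copies of the components. Lemma~\ref{lm:mask} gives $\Rl\le\R_0/(1-O(\epsilon))$. Letting $\epsilon\to0$ yields $\Rl\le\R_0$.

\section{Proof of Theorem~\ref{th:red}: Converse}\label{sec:conv}

The next lemma holds for every instance and every scheme. It says that a server must divide its rate among the other servers, and that one division has to serve all straggler patterns.

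\begin{lemma}\label{lm:budget}
Consider a scheme of cost $\R$, and let $\cH$ be contained in a blind set. There are numbers $x(\cH,b)\ge0$, $b\notin\cH$, with sum at most $(\Ss-1)|\cH|\R$, such that every $\cN$ disjoint from $\cH$ satisfies
\begin{equation}
\gamma(\cN\cup\cH)-\gamma(\cN)\le\frac1\Ls I(X_\cH;X_\cN\mid\sigma)\le x(\cH,\cN).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $I(X_\cH;\sigma)=0$, we have $I(\sigma;X_\cH\mid X_\cN)\le I(X_\cH;\sigma,X_\cN)=I(X_\cH;X_\cN\mid\sigma)$. By security, the last quantity equals $I(X_\cH;X_\cN\mid g)$.

Order the keys known to some member of $\cH$, and put $\omega_\cV=I(X_\cH;Q_\cV\mid g,\text{earlier keys})/\Ls$. These numbers sum to at most $|\cH|\R$. Let $Q'$ collect the keys whose groups meet both $\cH$ and $\cN$. Given $(g,Q')$, the messages $X_\cH$ and $X_\cN$ depend on disjoint sets of keys and are independent. Hence
\[
I(X_\cH;X_\cN\mid g)\le I(X_\cH;Q'\mid g)\le\Ls\sum_{\cV:\,\cV\cap\cN\ne\emptyset}\omega_\cV .
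\]
The last step uses the chain rule: as the keys are independent, conditioning on further earlier keys can only increase each term. Set $x(\cH,b)=\sum_{\cV\ni b}\omega_\cV$. Each group has at most $\Ss-1$ members outside $\cH$, which gives the bound on the sum.
\end{IEEEproof}

We apply the lemma to single servers of the instance in Section~\ref{sec:assign}.

\textit{The lower bound.} Let $a\in\cU_\cA$. For each of the $m+\Lambda$ large blind sets $\cT$ that partition the complement of $\cU_\cA$, equation~\eqref{eq:gamma} gives $x(a,\cT)\ge\gamma(\cT+a)-\gamma(\cT)=1$. Therefore
\begin{equation}\label{eq:left}
x(a,\cU_\cA-a)\le(\Ss-1)\R-m-\Lambda .
\end{equation}
We have $\gamma(\cZ\cup\cB)=0$ and $\gamma(\cU_\cE)=1$, and $\cU_\cE$ is obtained from $\cZ\cup\cB$ by adding $\kappa$ servers. Each addition raises $\gamma$ by at most the right side of~\eqref{eq:left}. So that side is at least $1/\kappa$, which means $\R\ge\R_0$.

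\textit{Equality.} Suppose that a sequence of schemes has $\R\to\R_0$. Pass to a subsequence along which the numbers $x(a,b)$ converge, as do all joint entropies of $(X_1,\dots,X_\N,\sigma)$ divided by $\Ls$. For the rest of this section, $x$, $H$, $I$ and $\gamma$ denote these limits. The right side of~\eqref{eq:left} becomes $\rho$. Put $\cC=\cZ\cup\cO$. Removing the pads from $\cU_\cA$ one at a time gives
\begin{equation}\label{eq:null}
\gamma(\cC\cup\cA)\ge\gamma(\cU_\cA\setminus\cP_\cA)\ge1-\rho|\cP_\cA|=\rho\bigl(|\cA|-u(\cA)\bigr).
\end{equation}

We next show that every $j\in\cE$ spends its remaining rate on $\cZ$. Take $\cB\in\fB$ with $j\notin\cB$. In any order, each of the $\kappa$ additions leading from $\cZ\cup\cB$ to $\cU_\cE$ must raise $\gamma$ by exactly $\rho$. Adding $j$ first gives $x(j,\cZ\cup\cB)\ge\rho$. By~\eqref{eq:left}, $x(j,j')=0$ for every other $j'\in\cE\setminus\cB$. Any two elements are avoided by some $\cB$, so $x(j,\cE-j)=0$ and $x(j,\cZ)=\rho$. Since $\cU_{\{j\}}$ contains $\cZ\cup\cO$, inequality~\eqref{eq:left} for $\cA=\{j\}$ gives $x(j,\cO)=0$. Thus
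\begin{equation}\label{eq:share}
x(j,\cC\cup\cE-j)=\rho .
\end{equation}

Let $\mu_j=H(X_j\mid X_{\cC\cup\cE-j},\sigma)$. Lemma~\ref{lm:budget} and~\eqref{eq:share} give
\[
H(X_j)=H(X_j\mid\sigma)\le\mu_j+\rho .
\]
Now pass from the blind set $\cC\cup\cB$ to $\cC\cup\cE$, where $j\notin\cB$. Each of the $n-r$ additions raises $\gamma$ by at most $\rho$, by~\eqref{eq:share}. The total rise is at least $\rho(n-r)$, by~\eqref{eq:null}. So each rise is exactly $\rho$, and adding $j$ last gives
\[
H(X_j\mid X_{\cC\cup\cE-j})=\mu_j+\rho .
\]
The last two displays and the chain rule imply $H(X_\cA\mid X_\cC)=\sum_{j\in\cA}(\mu_j+\rho)$. As $\gamma(\cC)=0$, we obtain
\begin{equation}
f(\cA):=\frac1\rho\Bigl(H(X_\cA\mid X_\cC,\sigma)-\sum_{j\in\cA}\mu_j\Bigr)=|\cA|-\frac{\gamma(\cC\cup\cA)}\rho .
\end{equation}
By~\eqref{eq:null}, $f(\cA)\le u(\cA)$. By~\eqref{eq:gamma}, $f(\cB)=r$ for $\cB\in\fB$. So $f$ fits the pattern. It is a multiple of the tight part of $\cA\mapsto H(X_\cA\mid X_\cC,\sigma)$, and is almost entropic by Lemma~\ref{lm:known}.

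If the schemes are linear, their entropies are dimensions of sums of subspaces. Conditioning passes to a quotient space. Taking the tight part replaces each subspace by its intersection with the sum of the others. Hence $f$ is almost linear in this case. Together with Section~\ref{sec:ach}, this proves Theorem~\ref{th:red}.

\section{Conclusion}\label{sec:concl}

For every fixed key group size $\Ss\ge2$, the exact communication cost of secure gradient coding is undecidable when the assignment and $\Nr$ are part of the input. If no server stores all the datasets, a closed-form cost is optimal within a factor of $2\Ss-1$. Our reduction uses a large fraction of stragglers and concerns exact equality. It does not settle the case of a small fraction of stragglers, or whether $\R^*$ can be approximated to any prescribed precision.

\appendices

\section{Decodability Proof}\label{app:dec}

We prove Lemma~\ref{lm:yield}. Let $w(a,b)$ be the total weight of the repetitions containing both $a$ and $b$. If one of the two is in $\cE$, add the weight of the parity components whose set $\cL$ contains the other. These pair weights have three properties.

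\begin{enumerate}
\item[(P1)] If $\cT$ is a large blind set and $b\notin\cT$, then $w(b,\cT)\ge1$. If $b\notin\cZ$ is passive, Step~5 alone gives $w(b,\cZ)\ge1$.
\item[(P2)] If $a$ or $b$ is passive, then $w(a,b)=O(1/t)$. If both are active, then $w(a,b)\le\eta$.
\item[(P3)] If $a,b$ are passive and separated, then $w(a,b)=\Omega(1/t)$.
\end{enumerate}

To verify them, note that Step~5 gives a pair the weight $t\Pr(\text{both lie in the column})$. This is $\Theta(1/t)$ for a separated passive pair and zero for other pairs. In Steps~1--4, the components involving a given passive server have total weight $O(1/t)$. This proves (P2) and (P3).

A column meets $\cZ$ and each large blind set exactly once, and contains a given passive server with probability at least $1/t$. This proves (P1) for passive $b$. For active $b$ and $\cT=\cT_{\cA,v}$, it follows from~\eqref{eq:nu} and Step~1. For active $b$ and a plain block, Steps~1--3 give $(\Ss-2)\lambda_b/\Lambda$, and Step~4 gives $1-(\Ss-2)\lambda_b/\Lambda$.

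Comparing component by component, we have, for every large blind set $\cT$,
\begin{equation}\label{eq:two}
d(\cU)\ge\frac2\Ss\sum_{\{a,b\}\subseteq\cU}w(a,b),\qquad d(\cU)\ge\sum_{b\in\cU\setminus\cT}w(b,\cU\cap\cT).
\end{equation}
For a repetition, the first bound uses $i-1\ge\frac2\Ss\binom i2$ for $1\le i\le\Ss$, and the second uses that a separated set meets $\cT$ at most once. For a parity component, both follow from the first term of~\eqref{eq:nominal}.

Suppose that $d(\cU)<1$ for a sequence of $\Nr$-sets with $\tau\to\infty$. Call each cell, each plain block and $\cZ$ an \emph{atom}. Pass to a subsequence along which the number of members of $\cU$ in each atom, divided by $t$, converges. These limits sum to $1$. Call an atom \emph{heavy} if its limit is positive.

If servers from two heavy atoms formed separated pairs, then (P3) and~\eqref{eq:two} would give $d(\cU)=\Omega(t)$. So there are three possibilities. Either $\cZ$ is the only heavy atom, or one plain block is, or the heavy atoms are cells of which any two agree in some coordinate.

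In the last case there are at least $m^{p-1}$ heavy cells. Suppose that no coordinate is constant on them. Fix a heavy cell $c$ and, for each $\cA$, a heavy cell $c_\cA$ with $c_\cA(\cA)\ne c(\cA)$. Every heavy cell agrees with $c$ in some coordinate $\cA$, and then with $c_\cA$ in a different coordinate. This allows at most $p^2m^{p-2}<m^{p-1}$ heavy cells, a contradiction. So all heavy cells lie in one $\cF_{\cA,v}$.

In every case, $|\cT\setminus\cU|=o(t)$ for a set $\cT$ that is a large blind set or $\cZ$.

\textit{Case 1: $\cT$ is a large blind set.} If $\cU=\cT+b$, then $d(\cU)\ge1$ by (P1) and~\eqref{eq:two}. Otherwise $\cU$ has at least two members outside $\cT$. By (P1) and (P2), each has $w(b,\cU\cap\cT)\ge1-\eta-o(1)$. Hence $d(\cU)\ge2-2\eta-o(1)>1$.

\textit{Case 2: $\cT=\cZ$.} Let $\cJ=\cU\cap\cW$, let $\pi$ be the number of pads in $\cJ$, and let $i$ be the number of passive servers in $\cU\setminus\cZ$. Then $|\cJ|+i\ge h$. The following contributions to $d(\cU)$ come from different components and therefore add:
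\begin{itemize}
\item at least $\min\{i,2\}-o(1)$ from Step~5, by (P1), (P2) and the argument for the second bound in~\eqref{eq:two};
\item at least $\pi\rho|\cU\cap\cZ|/|\cZ|=\pi\rho-o(1)$ from the links in Step~2;
\item at least $\eta$ for each adjacent pair in $\cJ$, from Step~1.
\end{itemize}
If $i\ge2$, then $d(\cU)>1$ for large $\tau$. If $i=1$, then $\pi\ge(h-1)-(n+r-1)>0$, and the same conclusion holds. So let $i=0$. Then $|\cJ|\ge h$ and $\pi\ge\kappa-n+1$.

If $\cJ=\cJ_\cA$ for some $\cA$, then $\cU=\cU_\cA$. The links and parity components of Step~2 give
\[
d(\cU)\ge\rho|\cP_\cA|+\rho(|\cA|-u(\cA))=1 .
\]
Otherwise $\cJ$ lies in no $\cJ_\cA$. A pad in $\cP_\cA$ is adjacent to every active server outside $\cJ_\cA$. If the pads of $\cJ$ come from several sets $\cP_\cA$, they form at least $\pi-1$ adjacent pairs. If they come from one, a member of $\cJ\setminus\cJ_\cA$ is adjacent to all $\pi$ of them. Since $\rho\ge\eta$,
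\[
d(\cU)\ge\frac{2\pi-1}{h}-o(1)\ge\frac{2\kappa-2n+1}{\kappa+r}-o(1)>1 .
\]
Every case contradicts $d(\cU)<1$, which proves the lemma.

\section{Undecidability Proof}\label{app:und}

We need patterns for which no algorithm can distinguish an almost linear fit from the absence of any almost entropic fit. The construction is a partial Dowling geometry. The use of sofic groups is from~\cite{ky}, and the recovery of a group law from Desargues configurations is from~\cite{yashfe}. We give the argument in full, because we need both directions for the same pattern and over a fixed finite field.

A group is \emph{sofic} if there are maps $\theta$ from it to permutations of $D$ points, along a sequence $D\to\infty$, with the following properties. The permutation $\theta(1)$ is the identity. For fixed $a,b$, the permutations $\theta(a)\theta(b)$ and $\theta(ab)$ differ on $o(D)$ points. For fixed $a\ne1$, $\theta(a)$ has $o(D)$ fixed points. We use two published results.
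\begin{itemize}
\item There is a finitely presented solvable group $G_0$ with undecidable word problem~\cite{kh}.
\item Solvable groups are sofic, and a free product of sofic groups is sofic~\cite{es}.
\end{itemize}

Let $G$ be the free product of $G_0$ and an infinite cyclic group $\langle y\rangle$. Given a word $s_0$ in $G_0$, put $s=s_0ys_0^{-1}y^{-1}$. Then $s=1$ if $s_0=1$, and $s$ has infinite order otherwise.

Introduce symbols for the identity, the generators, their inverses, and all prefixes of the relators and of $s$. This gives a finite alphabet $\Sigma$, containing distinct symbols $1$ and $s$, and a finite list of equations $ab=c$ that presents $G$ as a monoid. Include $1a=a$ and $a1=a$ for every $a\in\Sigma$.

\subsection{The pattern}
The set $\cE$ consists of $e_i,e_i',e_i''$ for $i\in[4]$, and $a_{ij}$ for $a\in\Sigma$ and ordered pairs of distinct $i,j\in[4]$. Put $u=2$ on the triples $\{e_i,e_j,a_{ij}\}$, and on the triples $\{a_{ij},b_{jk},c_{ik}\}$ for each listed equation $ab=c$ and distinct $i,j,k$. On all other sets put $u(\cA)=\min\{|\cA|,4\}$. The family $\fB$ consists of
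\begin{itemize}
\item the three disjoint sets $\{e_i\}_{i\in[4]}$, $\{e'_i\}_{i\in[4]}$ and $\{e''_i\}_{i\in[4]}$;
\item the sets obtained from $\{e_1,\dots,e_4\}$ by replacing $e_i$ or $e_j$ with some $a_{ij}$;
\item the set $\{1_{12},s_{12},e_3,e_4\}$.
\end{itemize}
One of the first three sets avoids any two given elements, so this is a pattern.

\subsection{If $s_0\ne1$, an almost linear polymatroid fits}
Regard $\theta(a)$ as a permutation matrix over $\Fq$. Let $\xi_1,\dots,\xi_4$ be independent and uniform on $\Fq^D$, and set
\[
e_i=e_i'=e_i''=\xi_i,\qquad a_{ij}=\xi_i-\theta(a)\xi_j .
\]
For a listed equation, $a_{ij}+\theta(a)b_{jk}-c_{ik}=(\theta(c)-\theta(a)\theta(b))\xi_k$ has rank $o(D)$. Since $s$ has infinite order, each fixed positive power of $\theta(s)$ has $o(D)$ fixed points, so $\theta(s)$ has $o(D)$ cycles. Hence $1_{12}-s_{12}=(\theta(s)-\mathbf I)\xi_2$ has rank $D-o(D)$. The other requirements hold exactly. Any limit point of the ranks divided by $D$ fits the pattern.

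\subsection{If $s_0=1$, no almost entropic polymatroid fits}
Suppose that an almost entropic $f$ fits. We work in its almost entropic extensions. A set $\cX$ \emph{spans} $\alpha$ if $f(\alpha\mid\cX)=0$. An \emph{arrow} on the edge $ij$ is an element $\alpha$ with
\[
f(\alpha)=1,\qquad f(e_i,\alpha)=f(e_j,\alpha)=f(e_i,e_j,\alpha)=2 .
\]
Each $a_{ij}$ is an arrow. Three arrows on the sides of a triangle $ijk$ are \emph{collinear} if they have rank $2$. Any two arrows on different sides have rank $2$, because together with $e_i$ they span $e_j$ and $e_k$. So in a collinear triple any two span the third. We need three facts.

\textit{(F1) Uniqueness.} If $\alpha,\beta,\delta$ and $\alpha,\beta,\delta'$ are collinear, with $\delta,\delta'$ on $ik$, then $f(\delta,\delta')=1$. Indeed, $\{\alpha,\beta,\delta,\delta'\}$ and $\{e_i,e_k,\delta,\delta'\}$ have rank $2$ and their union has rank $3$. Apply submodularity.

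\textit{(F2) Closure.} Place an arrow on each edge of the tetrahedron $ijkl$. If three faces are collinear, so is the fourth. Indeed, let the three faces contain $l$. The three arrows at $l$ span all six, so the six have rank at most $3$. The arrows of the face $ijk$ together with $e_i,e_j,e_k$ have rank $3$. The union of these two sets has rank $4$, so their intersection has rank at most $2$.

\textit{(F3) Existence.} Suppose that arrows $\alpha_{ij},\alpha_{jk},\alpha_{il},\alpha_{kl},\alpha_{jl}$ make the faces $ijl$ and $jkl$ collinear. Then some extension has an arrow on $ik$ that makes the other two faces collinear.

To prove this, apply Lemma~\ref{lm:known}(3) with $\cX=\{\alpha_{ij},\alpha_{jk},e_i,e_k\}$ and $\cY=\{\alpha_{il},\alpha_{kl}\}$. Here $f(\cX)=3$, $f(\cY)=2$ and $f(\cX\cup\cY)=4$. The new element has $f(\delta)=f(\cX)-f(\cX\mid\cY)=1$. It is an arrow because $f(e_i\mid\cY)=f(e_k\mid\cY)=f(e_i,e_k\mid\cY)=1$. The three arrows at $j$ span the five given ones, so
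\[
f(\alpha_{ij},\alpha_{jk}\mid\delta)=f(\alpha_{ij},\alpha_{jk}\mid\cY)\le1 .
\]
Thus the face $ijk$ is collinear, and (F2) gives the last face.

A \emph{family} $a$ is a choice of an arrow $a_{ij}$ for each ordered pair. Identify $a$ and $a'$ if $f(a_{ij},a'_{ij})=1$ for all $i,j$. Write $ab=c$ if $a_{ij},b_{jk},c_{ik}$ are collinear for all distinct $i,j,k$. By (F1), $c$ is unique if it exists. By (F2), applied to $a_{ij},b_{jk},c_{kl},v_{ik},v'_{jl},z_{il}$,
\begin{equation}\label{eq:assoc}
\text{if }ab=v\text{ and }bc=v',\text{ then }\quad vc=z\iff av'=z .
\end{equation}

Call $a$ \emph{regular} if $1a=a$ and $a1=a$. Every symbol of $\Sigma$ gives a regular family. If $a$ and $b$ are regular, apply (F3) to $a_{ij},b_{jk},a_{il},b_{lk},1_{jl}$ for each ordered pair $(i,k)$, where $j,l$ are the other two indices. This produces the product $ab$ in an extension. It is regular by~\eqref{eq:assoc}, applied to the triples $(1,a,b)$ and $(a,b,1)$.

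Repeat this along a countable chain of extensions, so that every pair of regular families eventually has a product. In the union of the chain, the regular families form a monoid in which all listed equations hold. Since $s=1$ in $G$, the same equation holds in this monoid. Hence $f(1_{12},s_{12})=1$, contradicting $f(1_{12},s_{12},e_3,e_4)=4$.

\subsection{Proofs of Theorem~\ref{th:und} and Corollary~\ref{cor}}
Apply Theorem~\ref{th:red} to the pattern. If $s_0\ne1$, then $\R^*=\Rl=\R_0$. If $s_0=1$, then $\Rl\ge\R^*>\R_0$. Deciding either equality would solve the word problem in $G_0$. This proves Theorem~\ref{th:und}.

Suppose that every instance had a scheme attaining $\R^*$. Then $s_0\ne1$ would be equivalent to the existence of a scheme of cost $\R_0$. For fixed $\Ls$, alphabets and encoders, decodability and security are polynomial conditions on the key distributions. Their solvability is decidable by Tarski's theorem on real closed fields. So the words with $s_0\ne1$ could be enumerated. The words with $s_0=1$ can be enumerated from the presentation, and the word problem would be decidable.

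Finally, the best bound from Shannon-type inequalities is the value of a rational linear program computed from the instance. By Theorem~\ref{th:und}, it cannot always equal $\R^*$. This proves Corollary~\ref{cor}.

\section{Order-Optimality Proof}\label{app:order}

Put $\Delta=\Nr-\N+\M$. The hypothesis of Theorem~\ref{th:order} says that every server lies in a blind set. In particular, $1\le\Delta\le\M<\N$.

\textit{Achievability.} Fix a server $z$. Every other server shares one key symbol with $z$ and sends it. Server $z$ multiplies these $\N-1$ symbols by the generator matrix of an $[\N-1,\M]$ MDS code and sends the $\M$ results. A set without $z$ supports no relation. The relations on a set containing $z$ correspond to the codewords that vanish outside that set.

A blind set omits at least $\M$ servers, so $\cR_0=0$. An $\Nr$-set containing $z$ has yield $\M-(\N-\Nr)=\Delta$. Concatenating these systems over all $z$ gives loads $\M+\N-1$ and yields $\Nr\Delta$. By Lemma~\ref{lm:mask}, $\Rl\le\R_{\rm u}$.

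\textit{Converse.} Consider any scheme of cost $\R$, and let $\cT$ be a blind set of size $\N-\M$. Let $b_1,\dots,b_\Delta$ be a uniformly random sequence of distinct servers outside $\cT$. Together with $\cT$ they form an $\Nr$-set, so $\Delta\R\ge1$. Adding first $b_1,\dots,b_\Delta$ and then $\cT$, Lemma~\ref{lm:budget} gives
\[
1\le\sum_{i=1}^\Delta x(b_i,\{b_1,\dots,b_{i-1}\})+x(\cT,\{b_1,\dots,b_\Delta\}).
\]
Each server outside $\cT$ is chosen with probability $\Delta/\M$. Given $b_i$ with $i\ge2$, each other such server precedes it with probability $(i-1)/(\M-1)\le\Delta/\M$. Taking expectations,
\[
1\le(\Ss-1)\R\,\frac\Delta\M\,(\Delta+\N-\M)=(\Ss-1)\R\,\frac{\Delta\Nr}\M .
\]
Since $\N-\M\le\Nr$, we conclude that
\[
\R_{\rm u}\le\frac{2\M}{\Nr\Delta}+\frac1\Delta\le2(\Ss-1)\R+\R=(2\Ss-1)\R .
\]

\end{document}
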